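# A phase transition in the sensitivity of hidden random walks, with application to likelihood maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient methods for hidden Markov models rely on the derivative of the filter being stable in time. We show that this stability can be lost by *improving* the sensor, even when the simulator is smooth, the signal is stationary and exponentially mixing, and the observation noise is Gaussian.

The signals are random walks on a compact semisimple group, with a scalar parameter and finitely many possible moves per step. We assume a spectral gap, a separation condition on the moves and an identifiability condition. For large observation noise, the filter derivative is bounded in mean square, the Fisher information of $n$ observations is $O(n)$, and maximum likelihood converges at rate $n^{-1/2}$. For small positive noise, the filter derivative is unbounded, the information has order $n^2$, and maximum likelihood converges at rate $n^{-1}$, with a mixed normal limit at every interior parameter value.

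The assumptions hold for a rigid body that randomly drops known random commands, and for an explicit time-homogeneous model without inputs. With $k$ known, independent, uniformly distributed candidate moves in dimension $D$, the change of regime occurs at noise level $k^{-1/D}$, up to constant factors, for large $k$.

## 1 Introduction

A hidden Markov model (HMM) is often specified by a simulator, which computes the next state from a parameter, the current state and fresh random numbers. Coquelin, Deguest and Munos [CDM09] differentiated the simulator to estimate the gradients of the filter and of the log-likelihood. Their **Infinitesimal Perturbation Analysis** (IPA) needs no transition density. Its variance grows with time, and they proposed to control it by using the exponential forgetting of the filter and of its gradient.

This forgetting, like the $\sqrt n$ theory of maximum likelihood, is classically proved under lower bounds on transition densities. A simulator need not have such densities. We ask whether exponential mixing of the signal can replace them, and find that the answer depends on the observation noise.

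Let $G\subset SO(p)$ be a compact connected semisimple group of dimension $D\ge3$, for instance $SO(3)$. Write $\mathfrak g$ for its Lie algebra and $\mu$ for its Haar probability. Fix $K\in\mathfrak g\setminus\{0\}$ and a compact interval $\Theta$ of positive length on which $\theta\mapsto e^{\theta K}$ is injective. The **state process** and the **observation process** are

$$X_0\sim\mu,\qquad X_t=M_tX_{t-1},\quad M_t\triangleq A_t^{U_t}e^{\theta K},\qquad Y_t=X_t+\beta V_t. \tag{1}$$

The hidden **seeds** $U_t$ are uniform on $\{1,\dots,k\}$. The **inputs** $A_t=(A_t^1,\dots,A_t^k)\in G^k$ are i.i.d. and known to the observer. They may be deterministic, and then (1) is an ordinary time-homogeneous HMM. The matrices $V_t$ have i.i.d. standard Gaussian entries, and $\beta>0$ is known. The variables $X_0,A_t,U_t,V_t$ are all independent.

The data are $\mathcal D_n=(A_{1:n},Y_{1:n})$, and the **filtering distribution** $\pi_n$ is the law of $X_n$ given $\mathcal D_n$. We write $\nabla$ for the derivative in $\theta$, $l_n$ for the log-likelihood, $I_n(\theta)=\mathbb E_\theta(\nabla l_n)^2$ for the Fisher information, and $\hat\theta_n$ for a maximizer of $l_n$ on $\Theta$.

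Our first contribution is a **phase transition in $\beta$**, under the three assumptions of Section 3 (Theorem 1). For large $\beta$, $\nabla\pi_n$ is stable and the estimation rate is $n^{-1/2}$. For small $\beta$, $\nabla\pi_n$ is unbounded and the rate is $n^{-1}$. The signal is the same in both cases.

The mechanism is as follows. The IPA derivative $\nabla X_t$ behaves like a random walk, of size $\sqrt t$. A poor sensor cannot follow it, and conditioning averages it out. For a good sensor, the dynamics acts as an error-correcting code. All the seeds away from the two ends of the record can be recovered, and the growth of $\nabla X_t$ becomes statistical information.

Our second contribution concerns concrete models. We verify the assumptions in three examples, and locate the transition up to constants in one of them (Theorem 2). We also show that it remains visible in models with smooth positive transition densities, through their behavior at small state noise (Theorem 3).

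## 2 Links with other works

Forgetting of the filter derivative is proved in [LM00, TD05], and asymptotic normality of maximum likelihood in [BRR98, DM01], for finite chains or under Doeblin-type conditions. Time-uniform particle approximations of the derivative [DDS15] rest on such conditions too. Discounting as a remedy for the variance of pathwise estimators is studied in [TAH+24].

For the filter itself, van Handel [vH09] proved stability when the signal is ergodic in total variation and the observations are nondegenerate. He showed in [vH12] that a trivial tail is not enough, using the noisy scenery reconstruction of [MR03]. The idea that hidden memory can defeat observation noise comes from these works. Rebeschini and van Handel [RvH15] found a transition in filter stability in infinite dimension, and [MN26] studies depinning transitions in target tracking. Our transition concerns the parameter, and occurs on a compact manifold for a signal with a spectral gap.

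Rates faster than $n^{-1/2}$ are known for signals that do not mix [Han73, PD86], for discontinuous models [Cha93], and at special parameter values such as a moving-average unit root [DD96]. For Axiom A systems in Gaussian noise, maximum likelihood is consistent [MMNP15], but the trajectory cannot be recovered [Lal99]. We know of no earlier smooth, stationary, exponentially mixing HMM with nondegenerate Gaussian observations that has rate $n^{-1}$ on a whole parameter interval.

Several of our tools are borrowed. The large-noise bound is a perturbation argument in the spirit of [AZ97]. The recovery of the seeds combines a union bound from coding theory [Vit67] with a renewal expansion of the kind used for pinning models [Gia07]. The global control of the likelihood follows [IH81].

## 3 The two regimes

Let $\langle\cdot,\cdot\rangle$ and $|\cdot|$ be the Frobenius product and norm, and let $g_y(x)$ be the density of $Y_t$ at $y$ given $X_t=x$. Unless stated otherwise, constants $c,C>0$ may depend on the model and on $\beta$, but not on $n$, $t$ or $\theta\in\Theta$.

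A ball of radius $\delta\le\operatorname{diam}G$ has measure between $c\delta^D$ and $C\delta^D$. If $\hat x$ maximizes $\langle\cdot,y\rangle$ on $G$, Taylor's formula gives

$$0\le\langle \hat x-x,y\rangle\le C|y|\,|x-\hat x|^2. \tag{2}$$

Moreover, for $\tau\ge1$,

$$b(x,x')\triangleq\int\!\sqrt{g_y(x)g_y(x')}\,dy=e^{-|x-x'|^2/8\beta^2},\qquad \iint b^\tau\,d\mu\,d\mu\le C\Big(\frac{\beta^2}{\tau}\Big)^{D/2}. \tag{3}$$

The constants in these three facts depend only on $G$.

Write $a\lambda$ for the image of a measure or distribution $\lambda$ under $x\mapsto ax$. The prediction operator is $\Phi_t\lambda\triangleq k^{-1}\sum_u(A_t^ue^{\theta K})\lambda$. A **pair of walks** $(X,X')$ uses the same parameter and inputs, but independent seeds $U,U'$. Step $t$ is a **mismatch** if $U_t\ne U'_t$. Any other step preserves $|X_t-X'_t|$.

We make three assumptions.

- **(H1) Spectral gap.** For some $\rho<1$, $\mathbb E\|\Phi_1f\|_{L^2}^2\le\rho^2\|f\|_{L^2}^2$ for every signed density $f\in L^2(\mu)$ with $\mu(f)=0$.
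- **(H2) Separation.** There are $\alpha>2$ and $C_0$ such that, for each $\delta\in(0,\frac12]$, some integer $1\le\Lambda(\delta)\le C_0\log(1/\delta)$ satisfies
$$k^{\Lambda}\,\mathbb P\big(U_\Lambda\ne U'_\Lambda,\ |X_\Lambda-X'_\Lambda|\le\delta\big)\le C_0\delta^\alpha .$$
This holds for all $\theta\in\Theta$ and all starting points of the pair. It also holds when every move is replaced by its inverse.
- **(H3) Identifiability.** The matrix $\bar A_1\triangleq k^{-1}\sum_uA_1^u$ is invertible with positive probability.

Averaged over the inputs, $X$ is a stationary Markov chain. Its transition operator $P$ is the adjoint of $\mathbb E\Phi_1$, so it has norm at most $\rho$ on centered functions. Thus $(X_t,Y_t)$ is exponentially mixing in the sense of maximal correlation, uniformly in $\theta$ and $\beta$.

We measure $\nabla\pi_n$ on smooth test functions. Fix an integer $s>D/2+1$. Let $\partial^jf$ be the array of $j$-th derivatives of $f$ along an orthonormal basis of left-invariant vector fields, and set

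$$\|\lambda\|\triangleq\sup\Big\{\lambda(f):\ \sum_{j=0}^sr^{2j}\mu(|\partial^jf|^2)\le1\Big\}. \tag{4}$$

We take $r=1$, except in Section 5.2. This Hilbert norm is translation invariant and diagonal in the eigenspaces of the Laplacian, which $\Phi_t$ preserves. Hence (H1) gives $\mathbb E\|\Phi_t\lambda\|^2\le\rho^2\|\lambda\|^2$ whenever $\lambda(1)=0$.

We say that the model is in the **regular regime** if:

- **(R1)** $\sup_{\theta,n}\mathbb E_\theta\|\nabla\pi_n\|^2<\infty$.
- **(R2)** $\sup_\theta I_n(\theta)\le Cn$.
- **(R3)** For every true value $\theta^*\in\Theta$, $\sqrt n(\hat\theta_n-\theta^*)$ is bounded in probability.

By (R2), the laws of the data at $\theta$ and $\theta'$ are within $C\sqrt n|\theta-\theta'|$ in total variation. So no estimator has a faster rate uniformly on an interval.

Section 4.3 shows that $n^{-1/2}X_t^\top\nabla X_t$, with time rescaled to $[0,1]$, converges to a Brownian motion $W$ in $\mathfrak g$ with $\omega(\theta)^2\triangleq\mathbb E|W_1|^2>0$. Put $\bar W=\int_0^1W_u\,du$ and $L=\lceil\sqrt n\rceil$. We say that the model is in the **decodable regime** if:

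- **(D1)** A draw from the law of $U_{1:n}$ given $\mathcal D_n$ equals the true seeds at all times $L<t\le n-L$, with probability tending to one uniformly in $\theta$.
- **(D2)** For every $\theta\in\Theta$,
$$I_n(\theta)\sim\frac{\omega(\theta)^2}{6\beta^2}\,n^2,\qquad \liminf_n\frac1{n^2}\sum_{t<n}\mathbb E_\theta\|\nabla\pi_t\|^2>0 .$$
- **(D3)** For every true value $\theta^*$ interior to $\Theta$, with $\mathcal N$ standard normal and independent of $W$,
$$n(\hat\theta_n-\theta^*)\ \Longrightarrow\ \beta\,\mathcal N\Big(\int_0^1|W_u-\bar W|^2du\Big)^{-1/2}.$$

**Theorem 1.** *Under (H1)–(H3), there exist $0<\beta_1<\beta_2<\infty$ such that model (1) is in the decodable regime for $0<\beta\le\beta_1$ and in the regular regime for $\beta\ge\beta_2$.*

## 4 Infinitesimal Perturbation Analysis in the two regimes

This section proves Theorem 1. We assume (H1)–(H3) throughout.

### 4.1 Sensitivity of the filtering distribution

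Let $\nu_t=\Phi_t\pi_{t-1}$ be the predictive distribution and $w_t=g_{Y_t}/\nu_t(g_{Y_t})$. Define $(\kappa\pi)(f)=\int\frac{d}{d\epsilon}f(e^{\epsilon K}x)|_{\epsilon=0}\,\pi(dx)$. Differentiating Bayes' formula gives $\nabla\pi_0=0$ and

$$\begin{aligned}
\nabla\nu_t&=\Phi_t(\nabla\pi_{t-1}+\kappa\pi_{t-1}),\\
\nabla\pi_t&=w_t\nabla\nu_t-(\nabla\nu_t)(w_t)\,\pi_t,\\
\nabla l_t-\nabla l_{t-1}&=(\nabla\nu_t)(w_t).
\end{aligned} \tag{5}$$

**Proposition 1.** *For every $\beta>0$,*

$$I_n(\theta)\le C\sum_{t<n}\big(1+\mathbb E_\theta\|\nabla\pi_t\|^2\big). \tag{6}$$

*Moreover, (R1) and (R2) hold for all large $\beta$.*

*Proof.* By Sobolev embedding, $\|\pi\|$ and $\|\kappa\pi\|$ are bounded over all probabilities $\pi$. Both $\nabla\pi_{t-1}$ and $\kappa\pi_{t-1}$ have total mass zero and are independent of $A_t$. Hence

$$\mathbb E\|\nabla\nu_t\|^2\le\rho^2\,\mathbb E(\|\nabla\pi_{t-1}\|+C)^2 .$$

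Since $|x|^2=p$ on $G$, $w_t(x)$ is proportional to $e^{\langle x,Y_t\rangle/\beta^2}$. Thus $\|\log w_t\|_{C^s}\le C_1|Y_t|/\beta^2$, where $C_1$ denotes constants depending only on $G$ and $s$. As $C^s$ is a Banach algebra, $\|w_t-1\|_{C^s}\le e^{C_1|Y_t|/\beta^2}-1$. Using $(\nabla\nu_t)(w_t)=(\nabla\nu_t)(w_t-1)$ in (5), we get

$$\max\big(\|\nabla\pi_t\|,\ |\nabla l_t-\nabla l_{t-1}|\big)\le\Gamma_t\|\nabla\nu_t\|,\qquad \Gamma_t=e^{C_1(\beta^{-2}+\beta^{-1}|V_t|)}.$$

The factor $\Gamma_t$ is independent of $\nabla\nu_t$. The increments of $\nabla l_t$ are orthogonal, so (6) follows.

Finally, $\mathbb E\Gamma_t^2\to1$ as $\beta\to\infty$. Once $\rho^2\mathbb E\Gamma_t^2<1$, the recursion for $(\mathbb E\|\nabla\pi_t\|^2)^{1/2}$ is contracting. This gives (R1), and (6) gives (R2). $\square$

### 4.2 Recovery of the seeds

For a pair of walks, write $b_t=b(X_t,X'_t)$. Given integers $1\le\Lambda_\tau\le C\log(1+\tau)$, define

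$$q(\tau)\triangleq\sup\ k^{\Lambda_\tau}\,\mathbb E\big[b_{\Lambda_\tau}^{\,\tau};\ U_{\Lambda_\tau}\ne U'_{\Lambda_\tau}\big].$$

The supremum is over $\theta$, over the starting points, and over the choice of direct or inverse moves. Consider the condition

$$\sum_{\tau\ge1}(\tau+\Lambda_\tau)^\eta\,q(\tau)\le\tfrac12\quad\text{for some }\eta>0. \tag{7}$$

**Proposition 2.** *For all small $\beta$, some choice of $(\Lambda_\tau)$ satisfies (7). Condition (7) implies (D1).*

*Proof.* Fix $\gamma\in(1/\alpha,1/2)$ and $0<\eta<\alpha\gamma-1$. For small $\beta$, put $z=\tau/\beta^2$ and $\Lambda_\tau=\Lambda(z^{-\gamma})$. Splitting according to whether the distance exceeds $z^{-\gamma}$ gives

$$q(\tau)\le C_0z^{-\alpha\gamma}+z^{\gamma C_0\log k}e^{-z^{1-2\gamma}/8}\le Cz^{-\alpha\gamma},$$

with $C$ independent of $\beta$. Also $\tau+\Lambda_\tau\le Cz$. The sum in (7) is therefore $O(\beta^{2(\alpha\gamma-\eta)})$, which proves the first claim. We now assume (7).

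*Step 1: reduction to a pair of walks.* Condition on the inputs. Let $f_u(x)$ be the density of $y_{1:n}$ given the seeds $u$ and $X_0=x$, and let $p_u=\mu(f_u)$. For a large constant $C$, the event $\Omega=\{\sum_t|Y_t|\le Cn\}$ has probability tending to one, uniformly in $\theta$.

On $\Omega$, $\log f_u(x)$ is an affine function of $x$ with coefficient of norm $O(n)$. By (2), $\sqrt{f_u}\ge c\max\sqrt{f_u}$ on a ball of radius $n^{-1/2}$. Hence

$$p_u\le\max\sqrt{f_u}\cdot\mu(\sqrt{f_u})\le Cn^{D/2}\mu(\sqrt{f_u})^2 .$$

The probability that $\Omega$ holds, the true seeds are $u$ and the posterior draw is $u'$ equals

$$k^{-n}\int_\Omega\frac{p_up_{u'}}{\sum_vp_v}\,dy\le k^{-n}\int_\Omega\sqrt{p_up_{u'}}\,dy\le Cn^{D/2}k^{-n}\iint\prod_{t=1}^nb_t\ d\mu\,d\mu .$$

The last inequality uses (3). Summing over $u,u'$ and averaging over the inputs, the failure probability in (D1) is at most

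$$o(1)+Cn^{D/2}\,\mathcal W,\qquad \mathcal W\triangleq k^n\,\mathbb E\Big[\prod_{t=1}^nb_t;\ \text{some mismatch in }(L,n-L]\Big]. \tag{8}$$

Here the pair starts from $\mu\otimes\mu$. At each fixed time its position has law $\mu\otimes\mu$ and is independent of all inputs and seeds. From that time we may therefore run it forwards with the direct moves, and independently backwards with the inverse moves.

*Step 2: blocks.* A **block of type $\tau$** consists of $\Lambda_\tau-1$ arbitrary steps, then a mismatch, then $\tau-1$ matches. The **weight** of a pattern of $j$ steps is $k^j$ times the expectation of $\prod b_t$ on that pattern.

A match has probability $1/k$ and preserves $b_t$. So a block has weight at most $q(\tau)$ from any starting point. By the Markov property, consecutive blocks have weight at most $\prod_iq(\tau_i)$. Since $1+\sum_i j_i\le\prod_i(1+j_i)$, condition (7) gives

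$$\sum_{(\tau_1,\tau_2,\dots)}(1+\text{total length})^\eta\prod_iq(\tau_i)\le2, \tag{9}$$

where the sum is over all finite sequences, including the empty one.

Any pattern can be cut into blocks from its end. If the current end is $e$ and the last mismatch is $t\le e$, remove the block of type $\tau=e-t+1$ and continue from $t-\Lambda_\tau$.

Put $\Lambda^*=\max_{\tau\le n}\Lambda_\tau=O(\log n)$ and $\ell=\lceil n/\log^2n\rceil$, and take $n$ large. A **run** is a maximal interval of times in $\{1,\dots,n\}$ linked by matches.

*Step 3: all runs are shorter than $\ell$.* Cut blocks from time $n$ as long as the last mismatch is later than $\Lambda^*$. The remaining initial segment has no mismatch after step $\Lambda^*$, so its weight is at most $k^{\Lambda^*}$. That segment and every block have length at most $2\ell$, so at least $n/(2\ell)-1$ blocks are removed. These patterns contribute at most $k^{\Lambda^*}2^{2-n/(2\ell)}$ to $\mathcal W$, which decays faster than any power of $n$.

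*Step 4: some run has length at least $\ell$.* Cut blocks from time $n$ until the current end lies in this run. Do the same from time $1$, with time reversed. Each procedure enters the run by at most $\Lambda^*$ steps.

This leaves a middle interval of at least $\ell/2$ times linked by matches, with a sequence of blocks on each side. If there is a mismatch in $(L,n-L]$, one of the two sequences has total length at least $L$.

Fix the two sequences of types. They determine the middle interval. Conditionally on the pair in that interval, the two sides have weights at most the corresponding products of $q$. The middle interval has weight at most $C\ell^{-D/2}$ by (3), and the move from time $0$ to time $1$ contributes a factor $k$. Summing with (9), these patterns contribute at most $C\ell^{-D/2}L^{-\eta}$.

Thus (8) is at most $o(1)+C(\log n)^DL^{-\eta}$, which tends to zero. $\square$

### 4.3 Gradient of the log-likelihood

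Differentiating (1) with $X_0$, the inputs and the seeds fixed gives

$$\nabla X_t=X_tB_t,\qquad B_t=\sum_{j<t}X_j^\top KX_j .$$

For $H\in\mathfrak g$, let $\varphi_H(x)=x^\top Hx$. Its mean lies in the center of $\mathfrak g$, and so is zero. We have $P\varphi_H=\varphi_{TH}$ with $TH=\mathbb E[M_1^\top HM_1]$, and $|TH|\le\rho|H|$ by (H1). Taking $H=(\mathrm{Id}-T)^{-1}K$ gives

$$B_t=\sum_{j=1}^td_j+\varphi_H(X_0)-\varphi_H(X_t),\qquad d_j=\varphi_H(X_j)-\varphi_{TH}(X_{j-1}).$$

The $d_j$ are bounded, stationary, ergodic martingale differences, with

$$\omega^2=\mathbb E|d_j|^2=|H|^2-|TH|^2>0 .$$

The martingale invariance principle [Bil99] shows that $B_{\lfloor n\cdot\rfloor}/\sqrt n$ converges to a Brownian motion $W$ with $\mathbb E|W_1|^2=\omega^2$. Moreover, uniformly in $\theta$,

$$\mathbb E|B_t|^{2i}\le C_it^i\quad(i\ge1),\qquad \mathbb E|\nabla B_t|^2\le Ct^2. \tag{10}$$

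The first bound is Burkholder's inequality. For the second, write with commutators

$$\nabla B_t=\sum_{j<t}[d_{j+1},B_j]+\sum_{j<t}[\varphi_H(X_j)-\varphi_H(X_{j+1}),B_j].$$

The first sum is a martingale with second moment $O(t^2)$. The second is $O(t)$ by summation by parts.

Let $\bar B=n^{-1}\sum_{t=1}^nB_t$, $\tilde B_t=B_t-\bar B$ and $\xi_t=X_t^\top(Y_t-X_t)/\beta$. Under $\mathbb P_\theta$ the $\xi_t$ are i.i.d. standard Gaussian matrices, independent of the signal. The **IPA functional** of [CDM09] and its **centered version** are

$$R_n=\frac1\beta\sum_{t=1}^n\langle\xi_t,B_t\rangle,\qquad S_n=\frac1\beta\sum_{t=1}^n\langle\xi_t,\tilde B_t\rangle .$$

By the invariance principle and (10),

$$\mathbb ER_n^2\sim\frac{\omega^2n^2}{2\beta^2},\qquad \mathbb ES_n^2\sim\frac{\omega^2n^2}{6\beta^2}. \tag{11}$$

Differentiation under the integral gives $\nabla l_n=\mathbb E[R_n|\mathcal D_n]$. The matrix $E=X_0\bar BX_0^\top$ depends only on $\theta$, the inputs and the seeds. The difference $R_n-S_n$ is the derivative at $\epsilon=0$ of $\log f_U(e^{\epsilon E}X_0)$, with $f_u$ as in Section 4.2. By invariance of $\mu$, its mean given the data and the seeds is zero. Therefore

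$$\nabla l_n=\mathbb E[S_n|\mathcal D_n]. \tag{12}$$

**Proposition 3.** *If (D1) holds, then $\sup_\theta\mathbb E_\theta(S_n-\nabla l_n)^2=o(n^2)$, and (D2) holds.*

*Proof.* Draw $(X'_0,U')$ from the posterior, independently of the truth given the data, and mark the resulting quantities with primes. They have the same joint law with the data as the true ones. By (12),

$$\mathbb E(S_n-\nabla l_n)^2=\tfrac12\mathbb E(S_n-S'_n)^2 .$$

Since $S_n/n$ is bounded in $L^4$, it suffices to show that $(S_n-S'_n)/n\to0$ in probability. All the estimates below are uniform in $\theta$.

Let $\mathcal I=\{L,\dots,n-L\}$. Let $\hat B_t$ be $B_t$ minus its average over $\mathcal I$, and let $\hat S=\beta^{-1}\sum_{\mathcal I}\langle\xi_t,\hat B_t\rangle$. By (10), $\mathbb E(S_n-\hat S)^2\le CLn=o(n^2)$. The same holds for the primed quantities.

On the event in (D1), there is $Q\in G$ such that $X'_t=X_tQ$ for all $t\in\mathcal I$. On that interval,

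$$\hat B'_t=Q^\top\hat B_tQ,\qquad \xi'_t=Q^\top\xi_t+(Q^\top-I)/\beta .$$

The averages of $\xi_t$ and of $\xi'_t$ over $\mathcal I$ are both $O_{\mathbb P}(n^{-1/2})$. Hence $|Q-I|=O_{\mathbb P}(n^{-1/2})$. As $\sum_{\mathcal I}\hat B'_t=0$, we obtain

$$\hat S'-\hat S=\frac1\beta\Big\langle\sum_{t\in\mathcal I}\hat B_t^\top\xi_t,\ Q-I\Big\rangle=O_{\mathbb P}(n)\cdot O_{\mathbb P}(n^{-1/2}).$$

This proves the first claim. Then $I_n=\mathbb ES_n^2-o(n^2)$, and (D2) follows from (11) and (6). $\square$

**Remark 1.** The ratio $I_n/\mathbb ER_n^2$ is the share of the second moment of IPA that is explained by the data. It tends to $0$ in the regular regime and to $1/3$ in the decodable regime. In the latter, $S_n$ evaluated on a single exact posterior draw gives the score with vanishing relative error in $L^2$.

**Remark 2.** A filter restarted from $\mu$ a fixed number of steps before time $t$ has a gradient whose law does not depend on $t$. By (D2), this approximation of $\nabla\pi_t$ has unbounded mean square error in the decodable regime, whatever the lag.

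### 4.4 Likelihood maximization

Fix the true value $\theta^*$, on which constants may now depend. Set $\Delta_n=S_n/n$ and $J_n=(\beta n)^{-2}\sum_t|\tilde B_t|^2$, both evaluated at $\theta^*$. Given the signal, $\Delta_n$ is centered normal with variance $J_n$. Hence

$$(\Delta_n,J_n)\Longrightarrow(\sqrt J\,\mathcal N,\ J),\qquad J=\beta^{-2}\int_0^1|W_u-\bar W|^2du>0. \tag{13}$$

**Proposition 4.** *If (D1) holds and $\theta^*$ is interior to $\Theta$, then for every $h_0>0$,*

$$\sup_{|h|\le h_0}\Big|l_n(\theta^*+h/n)-l_n(\theta^*)-h\Delta_n+\tfrac12h^2J_n\Big|\to0\quad\text{in }\mathbb P_{\theta^*}\text{-probability}.$$

*Proof.* Regard $S_n(\theta)$ as a function of $\theta$ and of the complete data $(X_0,U_{1:n},\mathcal D_n)$. Then

$$\beta^2\nabla S_n(\theta)=-\sum_t|\tilde B_t|^2+\sum_t\big\langle Y_t-X_t,\ X_t(B_t\tilde B_t+\nabla\tilde B_t)\big\rangle ,$$

where $X_t$ and $B_t$ are evaluated at $\theta$.

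Let $|\theta-\theta^*|\le h_0/n$. Under $\mathbb P_{\theta^*}$, $Y_t-X_t(\theta)$ is $\beta V_t$ plus the difference $X_t(\theta^*)-X_t(\theta)$, which has $L^2$ norm $O(n^{-1/2})$. By (10) and the independence of the $V_t$, the second sum has $L^1$ norm $O(n^{3/2})$. By (10) again, the first sum differs from its value at $\theta^*$ by $O(n^{3/2})$ in $L^1$. Integrating,

$$n^{-1}S_n(\theta^*+h/n)=\Delta_n-hJ_n+o_{\mathbb P}(1). \tag{14}$$

Since $\sum_t\mathbb E|X_t(\theta^*+h/n)-X_t(\theta^*)|^2=O(1)$, the complete-data log-likelihood ratio is bounded in $L^1(\mathbb P_{\theta^*})$. So events whose probability vanishes under $\theta^*+h/n$ also have vanishing probability under $\theta^*$. By Proposition 3, for each fixed $h$ we may thus replace $S_n$ by $\nabla l_n$ in (14).

Let $\zeta_n(h)=\exp\frac12\big(l_n(\theta^*+h/n)-l_n(\theta^*)\big)$. Then $\mathbb E\zeta_n(h)^2=1$, and

$$\mathbb E\zeta_n'(h)^2=\frac{I_n(\theta^*+h/n)}{4n^2}\le C$$

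by (10) and (12). The function $\varepsilon_n(h)=\zeta'_n(h)-\frac12(\Delta_n-hJ_n)\zeta_n(h)$ tends to zero in probability for each $h$. It is uniformly bounded in $L^{4/3}$, because $\Delta_n$ and $J_n$ are bounded in $L^4$. Hence $\mathbb E\int_{-h_0}^{h_0}|\varepsilon_n|\to0$.

Solving this linear differential equation from $\zeta_n(0)=1$ shows that $\zeta_n(h)\,e^{-h\Delta_n/2+h^2J_n/4}\to1$ in probability, uniformly on $[-h_0,h_0]$. $\square$

It remains to exclude distant maximizers.

**Proposition 5.** *Let $a\in\{\frac12,1\}$ and suppose that $\sup_\theta I_n(\theta)\le Cn^{2a}$. Suppose that each $\theta\ne\theta^*$ can be tested against $\theta^*$, with both error probabilities at most $1/10$, from $\mathcal D_m$ for some $m\le C|\theta-\theta^*|^{-1/a}$. Then $n^a(\hat\theta_n-\theta^*)$ is bounded in probability.*

*Proof.* Enlarging $m$ and $C$, we may assume $6\rho^m\le1/10$. Apply the test to $N=\lfloor n/3m\rfloor$ windows of length $m$, separated by gaps of length $2m$. Under either hypothesis, define

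$$\Psi f(x)=\mathbb E\big[2^{\mathbf 1\{\text{error}\}}f(X_m)\mid X_0=x\big].$$

On $L^2(\mu)$ we have $\|\Psi\|\le2$, and $\mu(\Psi1)\le1.1$. By the spectral gap, $\|P^m\Psi P^m\|\le1.1+6\rho^m\le1.2$. Therefore $\mathbb E\,2^{\#\text{errors}}\le1.2^N$, and the majority vote errs with probability at most $(1.2/\sqrt2)^N$.

Let $\zeta(h)$ be the square root of the likelihood ratio of $\theta^*+h/n^a$ to $\theta^*$. By Cauchy–Schwarz, $\mathbb E\zeta(h)$ is at most the sum of the square roots of the two error probabilities of the vote. Thus $\mathbb E\zeta(h)\le Ce^{-c|h|}$. As before, $\mathbb E\zeta'(h)^2\le C$.

Cover the admissible $h$ with $j\le|h|\le j+1$ by a grid of mesh $\epsilon$. On this set, $\sup\zeta$ is at most the sum of the grid values plus $\sqrt\epsilon\,(\int\zeta'^2)^{1/2}$. Hence

$$\mathbb E\sup_{j\le|h|\le j+1}\zeta(h)\le C\big(e^{-cj}/\epsilon+\sqrt\epsilon\big).$$

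With $\epsilon=e^{-cj/2}$ this is summable in $j$, uniformly in $n$. A maximizer has $\zeta\ge1$, so Markov's inequality concludes. $\square$

*Proof of Theorem 1.* The matrices $\bar A_t^\top Y_tY_{t-1}^\top$ have mean $\mathbb E[\bar A_1^\top\bar A_1]e^{\theta K}$ and bounded variance, and are uncorrelated at lags of two or more. By (H3) and the choice of $\Theta$, their means at $\theta$ and $\theta^*$ differ by at least $c|\theta-\theta^*|$. For every $\beta$, Chebyshev's inequality therefore gives tests with $m\le C|\theta-\theta^*|^{-2}$. So (R2) implies (R3), and Proposition 1 gives the regular regime for large $\beta$.

For small $\beta$, Propositions 2 and 3 give (D1) and (D2). We show that (D1) implies (D3). Choose $h_0$ so large that

$$\mathbb P\Big(\sup_{h_0\le|h|\le2h_0}\big(h\sqrt J\,\mathcal N-\tfrac12h^2J\big)\ge-3\Big)\le\tfrac1{20}.$$

For $\theta$ close to $\theta^*$, take $m=\lceil h_0/|\theta-\theta^*|\rceil$ and choose $\theta$ when $l_m(\theta)-l_m(\theta^*)>-\log10$. Under $\theta$, the error probability is at most $1/10$ by a change of measure. Under $\theta^*$, it is at most $1/10$ for large $m$, by Proposition 4 and (13). For $\theta$ outside a neighborhood of $\theta^*$, the previous tests use bounded $m$.

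Proposition 5 now applies with $a=1$. Together with Proposition 4, it gives $n(\hat\theta_n-\theta^*)=\Delta_n/J_n+o_{\mathbb P}(1)$. Then (D3) follows from (13). $\square$

## 5 Examples

### 5.1 Three models

**Dropped commands.** Take $k=2$ and $A_t^1=I$, and let $A_t^2$ have any bounded density on $G$. For $G=SO(3)$, this is a rigid body with an unknown spin rate. It receives known random commands and executes each with probability $1/2$.

**Uniform candidates.** Take $k\ge2$, and let $A_t^1,\dots,A_t^k$ be independent with law $\mu$.

**A model without inputs.** Let $\mathcal V_\pm\subset\mathbb Z^{19}$ consist of the vectors

$$2e_1+\epsilon_1e_i+\epsilon_2e_j+\epsilon_3e_l,\qquad 2\le i<j<l\le19,$$

where the $\epsilon$'s are signs with product $\pm1$. Each family has $4\binom{18}3=3264$ elements. Let $r_v=I-\frac27vv^\top$ be the reflection along $v$. Take $G=SO(19)\times SO(19)$, $k=3264^2$, and

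$$A^{(v,w)}=(r_vr_w,\ -r_w),\qquad (v,w)\in\mathcal V_+\times\mathcal V_- .$$

Let $e^{\theta K}$ rotate one coordinate plane of the second factor by the angle $\theta\in[0,1]$.

For this model we use the theorem of Benoist and de Saxcé [BdS16, Theorem 1.2]. It concerns a probability on a compact connected simple Lie group whose support generates a dense subgroup and has algebraic adjoint matrices in a fixed basis. It states that the averaging operator then has spectral radius less than one on centered $L^2$ functions.

**Proposition 6.** *The three models satisfy (H1)–(H3).*

*Proof.* Consider the first two models. For $u\ne u'$, one of $A^u,A^{u'}$ has a bounded density given the other. So (H2) holds with $\Lambda=1$ and $\alpha=D$. The determinant of $\bar A_1$ is an analytic function of the random inputs and equals one at the identity. It is thus almost surely nonzero, which gives (H3).

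For uniform candidates, (H1) holds with $\rho^2=1/k$. For dropped commands, we may take $\theta=0$ since translations are unitary. Then $\mathbb E\|\Phi_1f\|_{L^2}^2=\frac12\|f\|_{L^2}^2+\frac12\langle f,\mathcal Tf\rangle$, where $\mathcal T$ is the compact operator of convolution by the density of $A^2$.

If the supremum of $\langle f,\mathcal Tf\rangle$ over centered unit vectors were one, it would be attained. The maximizer would be invariant under a closed subgroup of positive measure, hence under $G$. This is impossible for a centered unit vector, so (H1) holds.

We turn to the third model. In each family the average of $vv^\top$ is $\operatorname{diag}(4,\frac16,\dots,\frac16)$. So each family spans $\mathbb R^{19}$, and the average of $r_v$ is $\operatorname{diag}(-\frac17,\frac{20}{21},\dots,\frac{20}{21})$. This gives (H3).

Distinct vectors of $\mathcal V_+\cup\mathcal V_-$ have inner product in $\{1,\dots,6\}$. We use the classical argument of reduction modulo a prime. If consecutive vectors are distinct, then

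$$7^jr_{v_1}\cdots r_{v_j}\equiv(-2)^j\prod_{i<j}(v_i^\top v_{i+1})\ v_1v_j^\top\not\equiv0\pmod 7 .$$

Such a product is therefore not the identity. So the reflections satisfy no relations other than $r_v^2=I$.

In particular, for $v\ne v'$, $r_vr_{v'}$ is a rotation of infinite order in the plane of $v$ and $v'$. The closed group generated by $\{-r_v\}$, for either family, thus has all $vv'^\top-v'v^\top$ from that family in its Lie algebra. It is therefore $SO(19)$. The two averaging operators are self-adjoint, so by [BdS16] they have norm less than one on centered functions.

Now $A^{(v,w)}=(-r_v,I)(-r_w,-r_w)$. Averaging over $v$ contracts the functions with mean zero in the first variable. Averaging over $w$ contracts the centered functions of the second variable alone. These two subspaces are orthogonal, translation invariant, and span the centered functions. This proves (H1).

For (H2) it suffices to treat small $\delta$. Let $\Lambda$ be the largest integer with $7^{-4\Lambda}>2\delta$. We look only at the first factor, which does not involve $\theta$. Let $x,x'$ be the starting points there, and let $N,N'$ be the products of the first $\Lambda$ moves of the two walks.

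The event in (H2) forces $|N'^{-1}N-x'x^{-1}|\le\delta$. The entries of $N'^{-1}N$ lie in $7^{-4\Lambda}\mathbb Z$, so at most one value of this matrix is possible. Since the last moves differ, at most one pair of reflections cancels in the word $N'^{-1}N$. The reduced word determines all the other letters.

Thus at most $k$ of the $k^{2\Lambda}$ pairs of seed sequences qualify. The left side of (H2) is at most $k^{1-\Lambda}\le C\delta^\alpha$, where

$$\alpha=\frac{\log k}{4\log7}>2,$$

because $3264>7^4$. For inverse moves, exchange the two families. $\square$

### 5.2 Location of the transition

One observation distinguishes about $\beta^{-D}$ states. For uniform candidates, the regime changes when this number is comparable to the number of seeds.

**Theorem 2.** *There are constants $0<c_*<C_*$, depending only on $G$ and $s$, with the following property for all $k\ge2$ and $0<\beta\le1$. The model with uniform candidates is in the decodable regime if $k\beta^D\le c_*$, and in the regular regime if $k\beta^D\ge C_*$.*

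*Proof.* In this proof $c$ and $C$ depend only on $G$ and $s$. With $\Lambda_\tau=1$, (3) gives $q(\tau)\le Ck\beta^D\tau^{-D/2}$. Since $D\ge3$, condition (7) holds with $\eta=1/4$ when $k\beta^D$ is small. By Section 4, this implies (D1)–(D3).

Now let $k\beta^D\ge12$. By Section 4, it suffices to prove (R1) when $k\beta^D$ is large. We use the equivalent norm (4) with $r=\beta$. By the scaled Sobolev inequality, probabilities have norm at most $C\beta^{-D/2}$.

Condition on $\mathcal D_{t-1}$. Then $\nu_t=k^{-1}\sum_uA_t^u\tilde\pi$ and $\nabla\nu_t=k^{-1}\sum_uA_t^u\lambda$, where

$$\tilde\pi=e^{\theta K}\pi_{t-1},\qquad \lambda=e^{\theta K}(\nabla\pi_{t-1}+\kappa\pi_{t-1}).$$

Define the quadratic form $\mathcal Q_y(\lambda)=\|g_y\lambda\|^2+\beta^{-D}\lambda(g_y)^2$. Given also $A_t$, the observation $Y_t$ has density $\nu_t(g_y)$. So (5) gives

$$\mathbb E\|\nabla\pi_t\|^2\le C\int\mathbb E\Big[\frac{\mathcal Q_y(\nabla\nu_t)}{\nu_t(g_y)}\Big]dy .$$

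Split the candidates into two halves, each of size at least $k/3$. Bound the numerator by twice the sum of the contributions of the halves. In each of the two terms, keep only the other half in the denominator, so that numerator and denominator are independent. The $A_t^u\lambda$ are independent and centered, because $\lambda(1)=0$. With $A\sim\mu$, we obtain

$$\mathbb E\|\nabla\pi_t\|^2\le\frac Ck\int\mathbb E\,\mathcal Q_y(A\lambda)\ \chi(y)\,dy,\qquad \chi(y)\triangleq\max_{\text{half}}\ \mathbb E\Big[\Big(\frac1k\sum_{u\in\text{half}}(A_t^u\tilde\pi)(g_y)\Big)^{-1}\Big]. \tag{15}$$

*The numerator.* Let $\psi_y=\sum_{j\le s}\beta^j|\partial^jg_y|$. We claim that

$$\mathbb E\,\mathcal Q_y(A\lambda)\le C\|\lambda\|^2\big(\mu(\psi_y^2)+\beta^{-D}\mu(\psi_y)^2\big). \tag{16}$$

By duality, $(\mathbb E\|g_y\,A\lambda\|^2)^{1/2}$ is the supremum of $\lambda\big(\int g_y(a\,\cdot)f_a\,\mu(da)\big)$ over families $(f_a)$ with mean squared Sobolev norm at most one. By Leibniz's rule and Cauchy–Schwarz in $a$, the function inside $\lambda$ has Sobolev norm at most $C\mu(\psi_y^2)^{1/2}$. The second term of $\mathcal Q_y$ is treated in the same way with scalars $f_a$, for which Young's convolution inequality gives the bound $C\mu(\psi_y)$. This proves (16).

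*Observations with $|y|\le12\sqrt p$.* Let $\bar g=\max_xg_y(x)$, attained at $\hat x$, and write $g_y=\bar ge^{-z}$. We have $\beta^j|\partial^jz|\le C$ for $2\le j\le s$. Since $z\ge0$, Taylor's formula then gives $\beta|\partial z|\le C\sqrt z$. Hence

$$\psi_y\le C\bar ge^{-z/2}=C\sqrt{\bar g\,g_y}.$$

To bound $\chi$, Jensen's inequality lets us take $\tilde\pi$ to be a point mass. Its images are then independent uniform points. Divide each half into groups of $\lceil\beta^{-D}\rceil$ points. There are at least $k\beta^D/12$ complete groups.

The distance $d$ from $\hat x$ to a group satisfies $\mathbb P(d>\beta u)\le e^{-cu^D}$. By (2), the sum of $g_y$ over the group is at least $\bar ge^{-Cd^2/\beta^2}$. Its reciprocal has mean at most $C/\bar g$, because $D>2$. Convexity of $x\mapsto1/x$ over the groups gives $\chi(y)\le C/(\bar g\beta^D)$.

By (16) and (3), these observations contribute to (15) at most

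$$\frac{C\|\lambda\|^2}{k\beta^D}\int\big(\mu(g_y)+\beta^{-D}\mu(\sqrt{g_y})^2\big)dy\le\frac{C\|\lambda\|^2}{k\beta^D}.$$

*Observations with $|y|>12\sqrt p$.* Here $\psi_y\le C(|y|/\beta)^s\bar g$ and $\chi(y)\le3e^{2\sqrt p|y|/\beta^2}/\bar g$. Also

$$\bar g\,e^{2\sqrt p|y|/\beta^2}\le(2\pi\beta^2)^{-p^2/2}e^{-|y|^2/4\beta^2}.$$

By (16), their contribution is again at most $C\|\lambda\|^2/(k\beta^D)$.

Finally, $\|\lambda\|\le\|\nabla\pi_{t-1}\|+\sup_\pi\|\kappa\pi\|$. The recursion for $(\mathbb E\|\nabla\pi_t\|^2)^{1/2}$ is therefore contracting when $k\beta^D$ is large, which proves (R1). $\square$

### 5.3 Small noise in the dynamics

Small state noise is the setting in which [CDM09] recommends IPA. Replace the state equation in (1) by $X_t^\sigma=N_tM_tX_{t-1}^\sigma$. The hidden rotations $N_t$ are i.i.d., independent of the other variables, and distributed as Brownian motion on $G$ at time $\sigma^2$. For each $\sigma>0$ the transition density is now smooth and bounded above and below. Let $I_n^\sigma$ be the Fisher information of this model.

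**Theorem 3.** *Assume (H1)–(H3). The constants of Theorem 1 can be chosen so that the following holds. If $\beta\ge\beta_2$, then $I_n^\sigma(\theta)\le Cn$, uniformly in $\sigma$ and $\theta$. If $\beta\le\beta_1$, then for all small $\sigma$ and all $n\ge1/\sigma$,*

$$\int_\Theta I_n^\sigma(\theta)\,d\theta\ge c\,\frac n\sigma .$$

*Proof.* Convolution by the law of $N_t$ does not increase the norm (4) or the $L^2$ norm. So the spectral gap and the proof of Proposition 1 are unchanged, which gives the first claim.

For the second, let $m=\lfloor c_0/\sigma\rfloor$, with $c_0\le1$ to be chosen. Couple $X^\sigma$ and $X$ through the same initial state, inputs and seeds. Since $\mathbb EN_t=I+O(\sigma^2)$, we have $\mathbb E|X_t^\sigma-X_t|^2\le C\sigma^2t$. The relative entropy between the two laws of $\mathcal D_m$ is thus at most $C\sigma^2m^2$. By Pinsker's inequality, their total variation distance is at most $C_2c_0$, uniformly in $\theta$.

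Let $d_\sigma(\theta)$ be the total variation distance between the laws of $\mathcal D_m$ at $\theta$ and $\theta+1/m$ in the noisy model. By Proposition 4, for interior $\theta$, the same distance in the noiseless model converges to

$$\mathbb E\big(1-e^{\sqrt J\mathcal N-J/2}\big)_+>0 .$$

Choose $c_0$ so that this limit exceeds $3C_2c_0$ on a set of positive measure. On that set, $\liminf_{\sigma\to0}d_\sigma(\theta)\ge C_2c_0$. Moreover $d_\sigma(\theta)^2\le m^{-1}\int_\theta^{\theta+1/m}I_m^\sigma$. Integrating in $\theta$ and applying Fatou's lemma gives $\int_\Theta I_m^\sigma\ge cm^2$ for small $\sigma$.

Now split the data into $N=\lfloor n/m\rfloor$ consecutive windows of length $m$, and let $\Sigma$ be the sum of their marginal scores. Each marginal score is the conditional mean of the full score given its window. So $\Sigma$ has covariance $NI_m^\sigma$ with the full score.

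By the spectral gap, the scores of windows $i<j$ have correlation at most $\rho^{(j-i-1)m}$ in absolute value. Hence $\operatorname{Var}\Sigma\le CNI_m^\sigma$. Cauchy–Schwarz gives $I_n^\sigma\ge cNI_m^\sigma$, and integration over $\Theta$ concludes. $\square$

## 6 Conclusions

For hidden random walks satisfying (H1)–(H3), the observation noise decides both whether the filter derivative is stable and how fast the parameter can be identified. A spectral gap therefore cannot replace the classical mixing conditions in the analysis of gradient methods. In the decodable regime, the growth of the IPA derivative carries information about the parameter, and maximum likelihood uses it to reach the rate $n^{-1}$.

We have not determined the behavior between the two thresholds, nor whether there is a single critical value of $\beta$. Our results also concern the exact filter and likelihood. The number of particles needed to attain the rate $n^{-1}$ remains open.
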